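# Finite length of the iterates of a safeguarded variable metric method for convex nonsmooth minimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the variable metric method of Lukšan and Vlček with two changes: the correction parameters are nonincreasing and nonsummable, and the trace of the matrix that starts an iteration is bounded by a fixed multiple of the correction parameter. For every convex function on $\mathbb R^N$, the function values then tend to the infimum. If a minimizer exists, the iterates form a path of finite length and converge to a minimizer. We assume no boundedness of iterates or level sets, no Kurdyka–Łojasiewicz inequality, and no relation between the matrices of successive iterations. The proof rests on a length bound for approximate projections onto nested convex sets. It also removes, in finite dimension, the summable variation condition from the convergence theory of variable metric proximal point and bundle methods with bounded and uniformly positive definite matrices.

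**Keywords**

Convex minimization, nonsmooth minimization, variable metric methods, bundle methods, convergence of iterates, self-contracted curves

## 1 Introduction

We consider the minimization of a convex function $f:\mathbb R^N\to\mathbb R$, given its value and one subgradient at any requested point. We write $f^*=\inf f$ and denote the set of minimizers by $X^*$. This set may be empty or unbounded.

Lukšan and Vlček 1998 combined quasi-Newton updates with null steps and an aggregation of three subgradients. Their variable metric (VM) method avoids the quadratic programs of bundle methods. Their main theorem says that, *if the iterates $x_k$ are bounded*, every cluster point is a minimizer. The nonconvex and limited memory successors (Vlček and Lukšan 2001, Haarala, Miettinen and Mäkelä 2007) have theorems of the same form: a level set is assumed bounded, and the conclusion concerns cluster points. Some safeguard is needed, since plain BFGS can converge to a nonstationary point of a convex piecewise linear function (Xie 2026).

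More is known for a fixed metric. Proximal bundle methods generate a minimizing sequence for every convex function, and the sequence converges if $X^*\neq\emptyset$ (Kiwiel 1983, Correa and Lemaréchal 1993). For VM methods, such as those of Bonnans et al. 1995, there are two established ways to obtain convergence of the whole sequence.

The first restricts the matrices. Besides uniform bounds on their eigenvalues, one requires a condition such as

$$H_k\preceq(1+\zeta_k)H_{k+1},\qquad \zeta_k\ge0,\qquad \sum_k\zeta_k<\infty, \tag{1.1}$$

so that the distance to a minimizer is almost monotone (Parente, Lotito and Solodov 2008, Combettes and Vũ 2013, Bonettini et al. 2016, Salzo 2017). These conditions force the matrices to converge, which quasi-Newton updates do not guarantee.

The second restricts the function. A Kurdyka–Łojasiewicz inequality gives bounded descent sequences finite length (Attouch, Bolte and Svaiter 2013, Frankel, Garrigos and Peypouquet 2015). However, this inequality can fail for smooth convex functions (Bolte et al. 2010), and several classical methods have nonconvergent iterates on suitable smooth convex functions (Bolte and Pauwels 2022).

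We show that neither (1.1) nor a restriction on the convex function is needed. We keep the descent test, the aggregation and the null step update of Lukšan and Vlček, change their correction parameters, and bound the trace of the starting matrix of each iteration. Theorem 1 then gives $f(x_k)\to f^*$ for every convex $f$ and, whenever $X^*\ne\emptyset$,

$$\sum_k|x_{k+1}-x_k|<\infty,\qquad x_k\to x^*\in X^*. \tag{1.2}$$

It also gives a rate for the function values. Theorem 2 proves (1.2) for VM proximal point and bundle methods under eigenvalue bounds alone. To our knowledge, even convergence of the iterates was not known in this generality.

The main tool is geometric. Successive projections onto nested closed convex sets with a common point form a path of finite length. This belongs to the theory of self-contracted curves (Manselli and Pucci 1991, Daniilidis et al. 2015), which has been applied to fixed metric algorithms by Böhm and Daniilidis 2022. Relaxations were studied by Daniilidis, Deville and Durand-Cartagena 2019, who obtained finite length in the plane and, in higher dimension, for relaxation parameters below a dimension-dependent threshold. We prove finite length in every dimension when each step into the next set is at most $\kappa$ times the distance to that set, for *any* fixed $\kappa$.

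Section 2 states the method, and Section 3 contains the convergence theory. Section 4 relates the method to the original implementation. Section 5 shows that, for freely chosen matrices, the factor in the trace bound cannot be allowed to tend to infinity, however slowly.

## 2 Derivation of the method

During the $k$-th iteration the basic point $x_k$ is fixed. The method maintains an aggregate subgradient $\tilde g_j$, an aggregate linearization error $\tilde\alpha_j$ and a matrix $H_j$, where $j$ counts the trial points. We suppress the index $k$ in these quantities. The number $w_j=\tilde g_j^TH_j\tilde g_j+2\tilde\alpha_j$ measures the desired decrease.

The correction of Lukšan and Vlček ensures that $\varrho_k|\tilde g_j|^2\le w_j$, where $\varrho_k$ is the correction parameter. We also need the direction $d_j=-H_j\tilde g_j$ to satisfy $|d_j|^2\le\mathrm{const}\cdot\varrho_kw_j$. The rescaling in Step 1 provides this. We take any sequence with

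$$\varrho_1\ge\varrho_2\ge\dots>0,\qquad \sum_k\varrho_k=\infty, \tag{2.1}$$

for instance a constant one. Steps 2–7 are those of Lukšan and Vlček 1998, with zero final tolerance and with the stepsize left free.

**Algorithm 1.**

*Data:* Numbers $0<t_{\min}\le1\le t_{\max}$, $c_1\in(0,1/2)$ and $\Lambda>0$, an integer $L\ge1$, and a sequence satisfying (2.1).

*Step 0: Initiation.* Choose $x_1\in\mathbb R^N$ and put $k=1$.

*Step 1: Starting matrix.* Take $g_k\in\partial f(x_k)$ and any symmetric positive definite matrix $M_k$. Put

$$\check H_1=\min\{1,\Lambda\varrho_k/\operatorname{Tr}M_k\}\,M_k, \tag{2.2}$$

$\tilde g_1=g_k$, $\tilde\alpha_1=0$, $n_C=i_U=0$ and $j=1$.

*Step 2: Correction.* If $\tilde g_j^T\check H_j\tilde g_j+2\tilde\alpha_j<\varrho_k|\tilde g_j|^2$, or if both $n_C\ge L$ and $i_U=1$, put $H_j=\check H_j+\varrho_kI$ and increase $n_C$ by one. Otherwise put $H_j=\check H_j$.

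*Step 3: Stopping test.* Put $w_j=\tilde g_j^TH_j\tilde g_j+2\tilde\alpha_j$. Stop if $w_j=0$.

*Step 4: Trial point.* Choose $t_j\in[t_{\min},t_{\max}]$. Put $d_j=-H_j\tilde g_j$ and $y=x_k+t_jd_j$. Compute $f(y)$ and $\xi\in\partial f(y)$.

*Step 5: Descent step.* If

$$f(y)\le f(x_k)-c_1t_jw_j, \tag{2.3}$$

put $x_{k+1}=y$, increase $k$ by one and return to Step 1.

*Step 6: Null step.* Put $\alpha=(f(x_k)-f(y))/t_j+d_j^T\xi$. Among the convex combinations $(g,a)$ of $(g_k,0)$, $(\xi,\alpha)$ and $(\tilde g_j,\tilde\alpha_j)$, let $(\tilde g_{j+1},\tilde\alpha_{j+1})$ minimize $g^TH_jg+2a$.

*Step 7: SR1 update.* Put $u=\xi-g_k$ and $v=H_ju-t_jd_j$. The update is accepted if $\tilde g_j^Tv<0$ and, in case $n_C\ge L$, also

$$\varrho_k|\tilde g_{j+1}|^2\le\frac{(\tilde g_{j+1}^Tv)^2}{u^Tv},\qquad N\varrho_k\le\frac{|v|^2}{u^Tv}. \tag{2.4}$$

If it is accepted, put $\check H_{j+1}=H_j-vv^T/u^Tv$ and $i_U=1$. If not, put $\check H_{j+1}=H_j$ and $i_U=0$. Increase $j$ by one and return to Step 2.

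The intended choice of $M_k$ is the BFGS update of the last matrix of the preceding iteration. The results below hold for every choice of matrices, stepsizes and subgradients.

## 3 Global convergence of the method

Lemmas 1 and 2 concern a single iteration. They adapt the arguments of Lukšan and Vlček, with bounds that are uniform in $k$. Lemmas 3–5 prove the geometric estimate, and Lemmas 6 and 7 transfer it to descent sequences.

Put $\Lambda'=\Lambda+LN$. We divide the indices $j$ of an iteration into at most $L+1$ *stages*: a new stage begins at each $j\ge2$ at which one of the first $L$ corrections is made.

**Lemma 1.** *Let $f$ be convex. In every iteration, $H_j$ is positive definite, $\tilde\alpha_j\ge0$, and*

$$f(z)\ge f(x_k)+\tilde g_j^T(z-x_k)-t_{\max}\tilde\alpha_j\quad\text{for all }z, \tag{3.1}$$

$$\varrho_k|\tilde g_j|^2\le w_j,\qquad |d_j|^2\le\Lambda'\varrho_kw_j,\qquad \operatorname{Tr}H_j\le\Lambda'\varrho_k. \tag{3.2}$$

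*If $j$ and $j+1$ belong to the same stage, then*

$$w_{j+1}\le\tilde g_{j+1}^TH_j\tilde g_{j+1}+2\tilde\alpha_{j+1}. \tag{3.3}$$

**Proof.** We have $v=H_j(u+t_j\tilde g_j)$. If $H_j$ is positive definite and $\tilde g_j^Tv<0$, then

$$u^Tv=v^TH_j^{-1}v-t_j\tilde g_j^Tv>v^TH_j^{-1}v>0.$$

Hence $0\prec\check H_{j+1}\preceq H_j$, and positive definiteness follows by induction.

The subgradient inequality at $y$ reads $f(z)\ge f(x_k)+\xi^T(z-x_k)-t_j\alpha$. Taking $z=x_k$ gives $\alpha\ge0$. Thus $(\xi,\alpha)$ and $(g_k,0)$ satisfy inequality (3.1), which is preserved by convex combinations.

Each of the first $L$ corrections adds $N\varrho_k$ to the trace. A passage from $j$ to $j+1$ without correction gives $H_{j+1}\preceq H_j$, so it satisfies (3.3) and does not increase the trace.

From the $L$-th correction on, $H_j\succeq\varrho_kI$. Indeed, if the next update is rejected, this inequality prevents a correction, and $H_{j+1}=H_j$. If it is accepted, then $H_{j+1}=H_j-vv^T/u^Tv+\varrho_kI\succeq\varrho_kI$. In the latter case (2.4) gives both (3.3) and $\operatorname{Tr}H_{j+1}\le\operatorname{Tr}H_j$.

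This proves (3.3) and the trace bound. The first inequality in (3.2) follows from Step 2, and the second from $|d_j|^2\le(\operatorname{Tr}H_j)\,\tilde g_j^TH_j\tilde g_j$. □

**Lemma 2.** *Let $f$ be convex, and let the finite or infinite sequence $\{x_k\}$ be bounded. There are $B,\beta>0$ such that, in every iteration, $w_j\le B$ for all $j$ and, for every $\omega>0$, at most $(L+1)(1+1/(\beta\omega))$ indices satisfy $w_j\ge\omega$. If there are only finitely many descent steps, the last basic point is a minimizer.*

**Proof.** By (3.3) and Step 6, $w_j$ does not increase within a stage. The first stage begins with $w_1\le\Lambda'\varrho_1|g_k|^2$. Each later stage begins with $w_j\le2\varrho_1|\tilde g_j|^2$, where $\tilde g_j$ is a convex combination of $g_k$ and subgradients from earlier stages.

By (3.2), a bound on the first $w_j$ of a stage bounds its trial points. It therefore bounds its subgradients, because $\partial f$ is bounded on bounded sets. Induction over the stages gives a bound $G>0$, independent of $k$, on the norms of all computed subgradients. Both $w_j$ and $(\xi-\tilde g_j)^TH_j(\xi-\tilde g_j)$ are then at most $B=4\Lambda'\varrho_1G^2$.

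In a null step (2.3) fails, which means that $\alpha+\tilde g_j^TH_j\xi<c_1w_j$. Give the three pairs in Step 6 the weights $0,\lambda,1-\lambda$. Since $\tilde g_j^TH_j\tilde g_j+\tilde\alpha_j\ge w_j/2$, within a stage we obtain

$$w_{j+1}\le w_j-\lambda(1-2c_1)w_j+\lambda^2B\qquad(0\le\lambda\le1).$$

The choice $\lambda=(1-2c_1)w_j/(2B)$ yields $w_{j+1}\le w_j-\beta w_j^2$ with $\beta=(1-2c_1)^2/(4B)$. Thus $1/w_j$ grows by at least $\beta$ at each step of a stage, which proves the count.

If the last iteration has no descent step, either some $w_j$ is zero or $w_j\to0$. In both cases (3.1) and (3.2) give $f(z)\ge f(x_k)$ for all $z$. □

In the next three lemmas the points need not come from the algorithm. Fix $c\in(0,1]$. A *$c$-chain* consists of points $x_0,\dots,x_n\in\mathbb R^N$, unit vectors $\nu_k$ and numbers $\ell_k>0$, $0\le k<n$, such that

$$|x_{k+1}-x_k|\le\ell_k,\qquad \nu_k^T(x_k-x_m)\ge c\ell_k\quad(k<m\le n). \tag{3.4}$$

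Put $h_k(x)=\nu_k^T(x-x_k)+c\ell_k$. Then $h_k(x_k)=c\ell_k$, and $h_k(x_m)\le0$ for $m>k$. For a nonempty index interval $J=[p,q)\subset[0,n)$, define its *length* and *excess* by

$$\ell(J)=\sum_{k\in J}\ell_k,\qquad e(J)=\max\{h_k(x_i):p\le i\le k<q\}.$$

Let $E$ be a subspace with orthogonal projector $P$. We call $J$ *$(E,\eta)$-flat* if $|\nu_k-P\nu_k|\le\eta$ for all $k\in J$. The projected diameter of $J$ is

$$D(J)=\max\{|P(x_i-x_m)|:p\le i,m\le q\}\le\ell(J).$$

For an empty interval all three quantities are zero. We prove the following statement by induction on $r$.

$(Q_r)$ *There are $\eta_r\in(0,c/2]$ and $K_r\ge1$, depending only on $r$ and $c$, such that $\ell(J)\le K_re(J)$ for every $(E,\eta_r)$-flat interval $J$ of a $c$-chain with $\dim E=r$.*

Statement $(Q_0)$ holds with $\eta_0=c/2$ and $K_0=1$, because no nonempty interval is then flat.

**Lemma 3.** *Let $r\ge1$ and assume $(Q_{r-1})$. There is $W=W(r,c)\ge1$ such that, whenever $\eta\ge0$, $\dim E=r$ and $J$ is $(E,\eta)$-flat,*

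$$D(J)\le W\,[e(J)+\eta\ell(J)].$$

**Proof.** Put $\theta=\eta_{r-1}/4$ and $A=2K_{r-1}/(c\theta)$. Choose an integer $M$ such that any $M+1$ unit vectors of $\mathbb R^r$ include two at distance at most $\theta$. Put $W=2\cdot4^MA$.

Let $J=[p,q)$ be nonempty, and write $\mu=e(J)+\eta\ell(J)>0$ and $y_i=P(x_i-x_p)$. The definitions give

$$\ell_k\le\mu/c,\qquad \nu_k^T(y_i-y_k)\le\mu\qquad(k\in J,\ p\le i\le q). \tag{3.5}$$

Suppose that $D(J)>W\mu$. Then $\eta\le\mu/\ell(J)<1/W\le\theta$, and $\max_i|y_i|>4^MA\mu$.

For $s=0,\dots,M$, take the first point $y_i$ with $|y_i|\ge4^sA\mu$. By (3.5) its norm is at most $2\cdot4^sA\mu$. Two of these points have directions within $\theta$ of each other. Thus there are $m<m'$ such that, with $\tau=|y_m|$ and $u=y_{m'}/|y_{m'}|$,

$$\tau\ge A\mu,\qquad |y_{m'}|\ge2\tau,\qquad |y_m-\tau u|\le\theta\tau.$$

Let $J'$ be the shortest interval starting at $m$ with $\ell(J')\ge\theta\tau$. It exists and lies in $[m,m')$, since $\ell([m,m'))\ge\tau$. For $k\in J'$ we have $|y_k-\tau u|\le2\theta\tau$. Using (3.5) with $i=p$ and with $i=m'$, we get

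$$-\tau\,\nu_k^Tu\le\mu+2\theta\tau,\qquad (|y_{m'}|-\tau)\,\nu_k^Tu\le\mu+2\theta\tau.$$

Hence $|\nu_k^Tu|\le3\theta$. As $\eta+3\theta\le\eta_{r-1}$, the interval $J'$ is $(E\cap u^\perp,\eta_{r-1})$-flat. Now $(Q_{r-1})$ gives

$$\theta A\mu\le\ell(J')\le K_{r-1}e(J')\le K_{r-1}\mu,$$

contrary to the choice of $A$. □

The next proof cuts an interval into shortest blocks containing all available labels. This device is familiar from the study of products of finitely many projections (see e.g. Güntürk and Thao 2019). Here the labels come from two nested partitions of the set of normals.

**Lemma 4.** *Statement $(Q_r)$ holds for $0\le r\le N$. In particular, $\ell(J)\le K_Ne(J)$ for every interval of a $c$-chain.*

**Proof.** Assume $(Q_{r-1})$, let $\dim E=r$, and take $W$ from Lemma 3. Put $\gamma=1/(30W)$. Partition the unit ball of $E$ into $n_0$ *cells* of diameter at most $\gamma$. Refine this partition into $n_1$ sets of diameter at most $\sigma=\gamma/n_0$, called *colours*. The numbers $n_0,n_1$ can be chosen to depend only on $r$ and $c$. The colour of an index $k$ is the one containing $P\nu_k$. Define

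$$C_0=0,\qquad C_s=(C_{s-1}+2/c)(4n_0W+4),\qquad \eta=\min\{c/2,\ \sigma/C_{n_1}\}.$$

We claim that every $(E,\eta)$-flat interval $J$ with at most $s\le n_1$ colours satisfies

$$\ell(J)\le C_sD(J). \tag{3.6}$$

This is trivial for $s=0$. Assume it for $s-1$, and let $J$ have exactly $s$ colours. For $k\in J$, (3.4) gives $c\ell_k\le|P(x_k-x_{k+1})|+\eta\ell_k$, so

$$\ell_k\le(2/c)\,|P(x_k-x_{k+1})|. \tag{3.7}$$

Going from left to right, cut $J$ into shortest blocks $J_1,\dots,J_m$ containing all $s$ colours, and a possibly empty remainder $J_{m+1}$ with fewer colours. A block without its last index has fewer than $s$ colours. With $D_j=D(J_j)$ and $C'=C_{s-1}+2/c$, the induction hypothesis and (3.7) give

$$\ell(J_j)\le C'D_j\quad(1\le j\le m+1),\qquad \eta C'\le\sigma. \tag{3.8}$$

It remains to bound $S=\sum_{1<j<m}D_j$. This sum is zero if $m\le2$, so let $m\ge3$.

In each cell that contains a colour occurring in $J$, select one such colour and one vector $a$ of that colour. Let $\mathcal A$ be the set of selected vectors; it has at most $n_0$ elements. For $a\in\mathcal A$ and $j\le m$, choose an index of $J_j$ with the colour of $a$, and denote the point with that index by $z_j^a$.

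Fix $1<j<m$ and put $T_j=D_{j-1}+D_j+D_{j+1}$. If $x,x'$ are points with indices in $J_{j-1}\cup J_j\cup J_{j+1}$, then $|P(x-x')|\le T_j$ and $|x-x'|\le C'T_j$. Hence

$$|(a-\nu_k)^T(x-x')|\le(|a-P\nu_k|+\sigma)\,T_j\qquad(a\in\mathcal A,\ k\in J). \tag{3.9}$$

Applying (3.4) and (3.9) at the index of $z_{j-1}^a$, we obtain

$$a^T(z_{j-1}^a-x_i)\ge-2\sigma T_j\qquad(a\in\mathcal A,\ i\in J_j\cup J_{j+1}). \tag{3.10}$$

Next choose $i\le k$ in $J_j$ with $h_k(x_i)=e(J_j)$, and let $\bar a\in\mathcal A$ lie in the cell of $P\nu_k$. Since $h_k(z_{j+1}^{\bar a})\le0$, Lemma 3 and (3.8) give

$$\nu_k^T(x_i-z_{j+1}^{\bar a})\ge e(J_j)\ge D_j/W-\sigma T_j.$$

By (3.9),

$$\bar a^T(x_i-z_{j+1}^{\bar a})\ge D_j/W-(\gamma+2\sigma)T_j.$$

Add to this (3.10) for $\bar a$ and $x_i$. For every other $a\in\mathcal A$, add (3.10) for the point $z_{j+1}^a$. Since $\gamma+2\sigma+2n_0\sigma\le5\gamma$, the result is

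$$\sum_{a\in\mathcal A}a^T(z_{j-1}^a-z_{j+1}^a)\ge D_j/W-5\gamma T_j.$$

Now sum over $1<j<m$. The left side telescopes and is at most $2n_0D(J)$, while $\sum_jT_j\le3S+2D(J)$. Therefore

$$2n_0D(J)\ge\frac{S}{2W}-\frac{D(J)}{3W},$$

and $S\le(4n_0W+1)D(J)$. By (3.8), $\ell(J)\le C'(S+3D(J))\le C_sD(J)$. This proves (3.6).

Finally, put $K_r=2WC_{n_1}$ and $\eta_r=\min\{\eta,1/K_r\}$. For an $(E,\eta_r)$-flat interval, (3.6) and Lemma 3 give $\ell(J)\le\frac12K_re(J)+\frac12\ell(J)$, which is $(Q_r)$. For $E=\mathbb R^N$ every interval is flat. □

The next lemma replaces the excess by an initial distance. This step removes the boundedness assumption.

**Lemma 5.** *There is $\Gamma=\Gamma(N,c)$ with the following property. If a $c$-chain and a point $z$ satisfy $h_k(z)\le0$ for all $k$, then*

$$\sum_{k=0}^{n-1}\ell_k\le\Gamma\,|x_0-z|.$$

**Proof.** We may assume $n\ge1$ and $z=0$. Put $K=K_N$ and $R(q)=|x_0|+\ell([0,q))$, so that $|x_i|\le R(q)$ for $i\le q$. The assumption gives $h_k(x)\le\nu_k^Tx$ for all $x$, and in particular $c\ell_k\le|x_k|$. Thus $x_0\ne0$ and

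$$R(k+1)\le(2/c)R(k). \tag{3.11}$$

Let $q_1$ be the first index with $R(q_1)\ge2|x_0|$, and let $q_{s+1}$ be the first with $R(q_{s+1})\ge4KR(q_s)$, as long as these indices exist. Write $R_s=R(q_s)$. Since $\ell([0,q_s))\ge R_s/2$, Lemma 4 gives indices $i_s\le k_s<q_s$ with

$$\nu_{k_s}^Tx_{i_s}\ge h_{k_s}(x_{i_s})\ge R_s/(2K).$$

On the other hand, $\nu_{k_s}^Tx_m\le R_s$ for every $m$. For $m\le k_s$ this follows from $|x_m|\le R_s$, and for $m>k_s$ it then follows from (3.4).

The points $u_s=x_{i_s}/R_s$ lie in the unit ball, and for $s'>s$ they satisfy

$$\nu_{k_s}^T(u_s-u_{s'})\ge\frac1{2K}-\frac{R_s}{R_{s'}}\ge\frac1{4K}.$$

Comparison of volumes shows that there are at most $M=(1+8K)^N$ such points. By (3.11) and the definition of the indices $q_s$, we conclude that $R(n)\le(8K/c)^{M+1}|x_0|$. □

Lemma 5 contains the geometric statement of the introduction. Let $S_1\supset S_2\supset\cdots$ be closed convex sets with a common point $z$. Suppose that $x_{k+1}\in S_{k+1}$ and $|x_{k+1}-x_k|\le\kappa\operatorname{dist}(x_k,S_{k+1})$ for $k\ge0$, where $\kappa\ge1$. Discard zero steps, put $\ell_k=\kappa\operatorname{dist}(x_k,S_{k+1})$, and let $\nu_k$ point to $x_k$ from its projection onto $S_{k+1}$. Every initial segment is a $(1/\kappa)$-chain, so the path has length at most $\Gamma(N,1/\kappa)\,|x_0-z|$.

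The descent steps of Algorithm 1 need not form a chain, because the error in (3.1) can exceed the decrease of $f$. We will group them into blocks that do. Consider a finite or infinite sequence $\{x_k\}$ with finite function values and $\delta_k=f(x_k)-f(x_{k+1})>0$. We call it a *$b$-descent sequence*, where $b\ge1$, if for each of its steps there is a vector $p_k$ with

$$|x_{k+1}-x_k|^2\le b\varrho_k\delta_k,\qquad \varrho_k|p_k|^2\le b\delta_k, \tag{3.12}$$

$$f(x)\ge f(x_k)+p_k^T(x-x_k)-b\delta_k\quad\text{for all }x. \tag{3.13}$$

In Lemmas 6 and 7, $f$ may be any proper lower semicontinuous convex function on $\mathbb R^N$, and (2.1) is assumed.

**Lemma 6.** *There is $C=C(N,b)$ such that, for every $b$-descent sequence and every $z$ with $f(z)\le\inf_kf(x_k)$,*

$$\sum_k\sqrt{\varrho_k\delta_k}\le C\left(|x_1-z|+\sqrt{\varrho_1\delta_1}\right).$$

**Proof.** It suffices to treat a finite sequence $x_1,\dots,x_{n+1}$. For $k>n$ put $x_k=x_{n+1}$ and $\delta_k=0$. Write $r_k=\sqrt{\varrho_k\delta_k}$, $M=\lceil8b\rceil$ and $A=2M\sqrt{2b}$. Call an index $k\le n$ *regular* if

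$$\delta_k+\dots+\delta_{k+M-1}\ge2b\delta_k,$$

and in that case define its successor to be $k^+=k+M$.

If $k\le n$ is not regular, some index $k^+\in(k,k+M)$ satisfies $\delta_{k^+}\le\delta_k/4$. Take it as the successor of $k$. Since $\varrho_k$ is nonincreasing,

$$r_{k^+}\le r_k/2,\qquad \sum_{k\le i<k^+}r_i\le Ar_k/2.$$

Follow successors from $1$ until the index exceeds $n$. Summing a geometric series shows that a run of nonregular members beginning at $k$ covers indices whose $r_i$ add up to at most $Ar_k$.

Let $k_0<\dots<k_{s-1}$ be the regular members, and let $k_s$ be the member exceeding $n$. Then

$$\sum_{k<k_0}r_k\le Ar_1,\qquad |x_{k_0}-z|\le|x_1-z|+\sqrt b\,Ar_1. \tag{3.14}$$

If $s=0$ we are done. For $0\le i<s$, put $F_i=f(x_{k_i})-f(x_{k_{i+1}})$. Regularity gives $F_i\ge2b\delta_{k_i}$.

Every $r_k$ with $k\in[k_i,k_{i+1})$ is at most $\sqrt{\varrho_{k_i}F_i}$. This interval consists of $M$ indices followed by at most one nonregular run. Hence

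$$|x_{k_{i+1}}-x_{k_i}|\le\sqrt b\sum_{k_i\le k<k_{i+1}}r_k\le\ell_i,\qquad\text{where }\ \ell_i=\sqrt b\,(M+A)\sqrt{\varrho_{k_i}F_i}. \tag{3.15}$$

If $f(x)\le f(x_{k_{i+1}})$, then (3.13) gives $p_{k_i}^T(x_{k_i}-x)\ge F_i/2$. In particular $p_{k_i}\ne0$. Moreover, $|p_{k_i}|^2\le F_i/(2\varrho_{k_i})$ by (3.12). With $\nu_i=p_{k_i}/|p_{k_i}|$, every such $x$ satisfies

$$\nu_i^T(x_{k_i}-x)\ge\sqrt{\varrho_{k_i}F_i/2}=c\ell_i,\qquad c=\frac1{\sqrt{2b}\,(M+A)}.$$

This applies to all later points $x_{k_m}$, $m>i$, and to $z$. Thus $x_{k_0},\dots,x_{k_s}$ form a $c$-chain, and Lemma 5 gives $\sum_i\ell_i\le\Gamma|x_{k_0}-z|$. Together with (3.14) and (3.15), this proves the assertion. □

**Lemma 7.** *Let $\{x_k\}$ be a $b$-descent sequence.*

*(a) If the sequence is infinite, then $f(x_k)\downarrow f^*$. If in addition $X^*=\emptyset$, then $|x_k|\to\infty$.*

*(b) Let $X^*\ne\emptyset$ and $R=\operatorname{dist}(x_1,X^*)+\sqrt{\varrho_1(f(x_1)-f^*)}$. With a constant $C=C(N,b)$,*

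$$\sum_k|x_{k+1}-x_k|\le CR,\qquad f(x_{k+1})-f^*\le\frac{CR^2}{\varrho_1+\dots+\varrho_k}. \tag{3.16}$$

*If the sequence is infinite, it converges to a point of $X^*$, and*

$$(\varrho_1+\dots+\varrho_k)\,(f(x_{k+1})-f^*)\to0. \tag{3.17}$$

**Proof.** (a) Suppose that $f(z)<\lim_kf(x_k)$ for some $z$. Lemma 6 and (3.12) show that $\{x_k\}$ is bounded. We also have $\sum\delta_k<\infty$, and hence $\sum\varrho_k|p_k|^2<\infty$. By (2.1), $p_k\to0$ along a subsequence. Passing to the limit in (3.13) gives $f(z)\ge\lim_kf(x_k)$, a contradiction.

Thus $f(x_k)\downarrow f^*$. By lower semicontinuity every cluster point is a minimizer, which gives the second assertion.

(b) Apply Lemma 6 with $z$ the point of $X^*$ nearest to $x_1$. This gives the length bound. An infinite sequence therefore converges, and its limit belongs to $X^*$ by (a).

Put $\Delta_k=f(x_k)-f^*$ and $U_k=\operatorname{dist}(x_k,X^*)+\sqrt{b\varrho_k\delta_k}$. We have $U_k\le C'R$ with $C'=C'(N,b)$, and $U_k\to0$ if the sequence is infinite. By (3.12) and (3.13),

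$$\Delta_k\le|p_k|\operatorname{dist}(x_k,X^*)+b\delta_k\le U_k\sqrt{b\delta_k/\varrho_k}.$$

Whenever $\Delta_{k+1}>0$, it follows that

$$\frac1{\Delta_{k+1}}-\frac1{\Delta_k}\ge\frac{\delta_k}{\Delta_k^2}\ge\frac{\varrho_k}{bU_k^2}.$$

Summation proves the second bound in (3.16). Since $U_k\to0$ and $\sum\varrho_k=\infty$, it also proves (3.17). □

**Theorem 1.** *Let $f:\mathbb R^N\to\mathbb R$ be convex, and let Algorithm 1 be run with any admissible matrices, stepsizes and subgradients.*

*(i) If there are finitely many descent steps, the last basic point is a minimizer. Otherwise $f(x_k)\downarrow f^*$, and $|x_k|\to\infty$ if $X^*=\emptyset$.*

*(ii) If $X^*\neq\emptyset$, the bounds (3.16) hold with $C$ depending only on $N,\Lambda,L,c_1,t_{\min},t_{\max}$. If there are infinitely many descent steps, the whole sequence $\{x_k\}$ converges to a minimizer and (3.17) holds.*

*(iii) If $X^*\ne\emptyset$ and $\varrho_k$ is constant, a basic point with $f(x_k)-f^*\le\varepsilon$ is reached after $O(\varepsilon^{-1})$ descent steps and $O(\varepsilon^{-3})$ evaluations, as $\varepsilon\downarrow0$. The implied constants depend on $f$, $x_1$ and the data of the algorithm.*

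**Proof.** Let iteration $k$ end with a descent step at the index $j$. Then $\delta_k\ge c_1t_jw_j>0$. Put $p_k=\tilde g_j$. By Lemma 1,

$$|x_{k+1}-x_k|^2\le\frac{\Lambda't_{\max}}{c_1}\varrho_k\delta_k,\qquad \varrho_k|p_k|^2\le\frac{\delta_k}{c_1t_{\min}},\qquad t_{\max}\tilde\alpha_j\le\frac{t_{\max}\delta_k}{2c_1t_{\min}}.$$

In view of (3.1), $\{x_k\}$ is a $b$-descent sequence with $b=\Lambda't_{\max}/(c_1t_{\min})$. Assertions (i) and (ii) follow from Lemmas 2 and 7.

In case (iii), (3.16) shows that only $O(\varepsilon^{-1})$ iterations have $f(x_k)-f^*>\varepsilon$. The basic points are bounded, so Lemma 2 applies. From (3.1), (3.2) and $w_j\le B$ we get $f(x_k)-f^*\le C''\sqrt{w_j}$, with $C''$ independent of $k$ and $j$. In each of these iterations, all $w_j$ therefore exceed $(\varepsilon/C'')^2$. By Lemma 2, such an iteration has $O(\varepsilon^{-2})$ trial points. □

The order $\varepsilon^{-3}$ is the one obtained by Kiwiel 2000 for the proximal bundle method. Our constant $C$ grows with $N$ like an iterated exponential, so it is not a practical estimate.

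Lemma 7 also applies to VM methods that minimize a model of $f$.

**Theorem 2.** *Let $f$ and $\check f_k\le f$ be proper lower semicontinuous convex functions on $\mathbb R^N$, and let $f(x_1)<\infty$. Assume (2.1), and let $H_k$ be symmetric matrices with $\varrho_kI\preceq H_k\preceq\Lambda\varrho_kI$. Suppose that, for a fixed $m\in(0,1]$,*

$$x_{k+1}=\arg\min_x\left\{\check f_k(x)+\tfrac12(x-x_k)^TH_k^{-1}(x-x_k)\right\},$$

$$f(x_k)-f(x_{k+1})\ge m\,[f(x_k)-\check f_k(x_{k+1})]>0.$$

*Then all conclusions of Lemma 7 hold with $b=\Lambda/m$.*

**Proof.** Put $p_k=H_k^{-1}(x_k-x_{k+1})$ and $v_k=f(x_k)-\check f_k(x_{k+1})\le\delta_k/m$. Since $p_k\in\partial\check f_k(x_{k+1})$,

$$f(x)\ge f(x_k)+p_k^T(x-x_k)+p_k^TH_kp_k-v_k\quad\text{for all }x.$$

This gives (3.13). Taking $x=x_k$ gives $p_k^TH_kp_k\le v_k$, and (3.12) follows from the bounds on $H_k$. □

The choice $\check f_k=f$ gives the VM proximal point method. Cutting plane models give the descent steps of VM bundle methods. Linearizing a smooth convex summand of $f$ gives the VM forward–backward method with the stated descent test. None of these cases requires (1.1).

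## 4 Implementation

The BFGS update and the matrix scaling of Lukšan and Vlček are particular ways of choosing $M_k$. Their stepsize selection is a particular way of choosing $t_j$. All of them may be retained. The only additional operation is (2.2), so the linear algebra still costs $O(N^2)$ per trial point.

The simplest choice is $\varrho_k=\varrho$ with a small $\varrho$ and a large $\Lambda$. Then (2.2) acts only when the trace exceeds $\Lambda\varrho$. No eigenvalues are computed, and Algorithm 1 needs no lower bound on the smallest eigenvalue of $M_k$.

The two changes can also be held in reserve. Fix any $\Theta>0$ and run the original method until the total length of its descent steps exceeds $\Theta$. If this happens, continue with Algorithm 1 from the current point and matrix, and Theorem 1 applies. If it never happens, the basic points are bounded and have a limit or a last member, which is a minimizer by Theorem 1 of Lukšan and Vlček 1998. The combined method thus minimizes every convex $f:\mathbb R^N\to\mathbb R$ and satisfies (1.2) whenever $X^*\ne\emptyset$. It coincides with the original method on every run of length at most $\Theta$.

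We do not know whether the original method satisfies (1.2) without any change.

## 5 Examples

We give two analytical examples; no numerical experiments were made. The first shows that, when the matrices $M_k$ are free, the constant $\Lambda$ cannot be replaced by any sequence tending to infinity.

**Example 1.** Let $\{\varrho_k\}$ satisfy (2.1), and replace $\Lambda$ in (2.2) by numbers $\Lambda_k\ge3$ with $\Lambda_k\to\infty$. Divide the positive integers into consecutive finite nonempty blocks $B_0,B_1,\dots$ such that $\Lambda_k\ge3+4^n$ on $B_n$ for $n\ge1$, and such that the sums $\sigma_n=2\sum_{k\in B_n}\varrho_k$ are nondecreasing.

For $k\in B_n$ put $q_k=2^{-n}/\sigma_n$. Put $\tau_k=0$ on $B_0$ and $\tau_k=(-2)^n$ on $B_n$, $n\ge1$. The numbers $a_k=2\sum_{i\ge k}\varrho_iq_i$ decrease from $2$ to $0$.

Let $\varphi$ be the even function with $\varphi(0)=\varphi'(0)=0$ whose derivative equals $q_k$ at $a_k$, is affine on each $[a_{k+1},a_k]$, and is constant on $[a_1,\infty)$. Since $q_k$ is nonincreasing and tends to zero, the function

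$$f(a,y)=\varphi(a)+\max\{0,|y|-1\}^2$$

is convex and continuously differentiable on $\mathbb R^2$, with bounded level sets. Take $x_1=(a_1,0)$, unit stepsizes and

$$M_k=\varrho_k\begin{pmatrix}2&\tau_k\\ \tau_k&1+\tau_k^2\end{pmatrix}.$$

Then $M_k\succeq\varrho_kI$ and $\operatorname{Tr}M_k\le\Lambda_k\varrho_k$, so there is no rescaling and no correction.

At a point $(a_k,y)$ with $|y|\le1$, the gradient is $(q_k,0)$, the direction is $-\varrho_kq_k(2,\tau_k)$, and $w_1=2\varrho_kq_k^2$. Along these steps the second coordinate moves from $0$ to $1/2$ on each odd block and returns on the following block. Each step decreases $f$ by $\varrho_kq_k(q_k+q_{k+1})\ge w_1/2$, so it passes the test (2.3). Hence both $(0,0)$ and $(0,1/2)$ are cluster points, and $\{x_k\}$ does not converge.

**Example 2.** The constant in Lemma 7 must depend on the dimension. Apply gradient steps of unit stepsize to $f(x)=\frac12\sum_{i=1}^N4^{-i}(x^{(i)})^2$, starting from $(1,\dots,1)$. This gives a $2$-descent sequence with $\varrho_k=1$ and $R\le\sqrt N+1$. Between steps $4^{i-1}$ and $4^i$, the $i$-th coordinate falls from at least $3/4$ to at most $\exp(-1)$. The path therefore has length at least $N/3$, so $C(N,2)$ grows at least like $\sqrt N$. Its true order of growth remains open.
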